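# HOW MANY PRICES DOES A CROWD NEED? SHARP BUDGET LAWS FOR LOCATION ESTIMATION WITH HIDDEN WORKER QUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a platform that pays crowdworkers to estimate a real parameter to a given accuracy with fixed confidence. Each worker measures through uniform noise of hidden width. The price offered determines, in a way known to the platform, the probability of acceptance and the distribution of that width. Let $L$ be the smaller of the optimal budget and the number of quality levels per offer. For each fixed $k$, we show that using only $k$ prices multiplies the required budget by $\Theta((\log L/\log\log L)^{1/k})$ in the worst case. Fixing all offers in advance, rather than reacting to reports, multiplies it by $\Theta(\log\log\log L)$ in the worst case. Hiding worker quality costs a factor $O(L)$, which is also sharp, and making every worker more accurate can square the required budget. The results rest on explicit linear programs that bound the cost of all sequential policies and all estimators.

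***Index Terms***— crowdsourcing, distributed estimation, resource allocation, sequential design

## 1. INTRODUCTION

When Simon Newcomb studied observations of the transits of Mercury, he explained their errors as a mixture of good and bad measurements that could not be told apart [1]. A crowdsourcing platform faces the same mixture, but it also influences the mixture through what it pays. Payment affects both whether a task is accepted and how well it is done.

Song, Phua, and Varshney [2] posed the resulting allocation problem for estimation through uniform noise. For workers of equal quality, they found homogeneous payments to be best. For mixed populations, they studied linear functions of order statistics and observed that more experts can give a worse estimate. They optimized quality and quantity together only on separated platforms, where worker quality is known. This leaves the question of how to spend a budget when payment changes a quality that the platform cannot see.

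This paper treats that question for arbitrary known acceptance probabilities and quality distributions, allowing any estimator and any sequential policy. We bound the optimal budget on both sides by linear programs (Theorem 1). From these we obtain the worst-case cost of hidden quality (Theorem 2), of using only $k$ prices (Theorem 3), and of giving up feedback (Theorem 4). With two quality levels, as in [2], one price is optimal up to a constant factor. In general no fixed number of prices is. This remains true when higher pay always attracts better workers, because very poor amateurs are easier to distinguish from experts than mediocre ones.

The closest statistical work concerns a single source of samples. Gupta et al. [3] give minimax estimators for a known noise law. Compton and Valiant [4] show that Le Cam's two-point bound is attainable for known unimodal noise, up to a logarithmic factor in sample size. Wang and Gao [5] attain it up to constants, without knowing the noise, for symmetric unimodal laws with monotone hazard rate. Unknown Gaussian variances are treated in [6]. These works allow features that we do not, such as unknown noise or arbitrary confidence. However, a two-point bound is optimized by a single offer, so it cannot detect any benefit from combining prices.

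The divergence in our programs is the one that Pensia, Jog, and Loh [7] showed to govern binary testing with unequal errors. Building estimators from tests follows Le Cam and Birgé [8]. Our converse, which must hold against adaptive choices among many noise laws, borrows the spine viewpoint of [9]. The feedback gap is a coupon-collector effect of the kind known in stochastic covering [10].

Related allocation problems have been studied for completion time [11], classification [12], and biased data sources [13]. A price of anonymity for detection appears in [14]. To our knowledge, the laws proved here are new.

## 2. RANDOM NUMBER OF HIDDEN-QUALITY WORKERS

A *market* is a finite set of offers. Offer $a$ costs $c_a\ge1$, accepted or not, and is accepted with probability $q_a\in(0,1]$. The logit model of [2] is one example. An accepting worker has a half-width $W>0$, drawn from a law depending on $a$, and reports $\theta+Z$ with $Z$ uniform on $[-W,W]$. Each offer goes to a new, independent worker.

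The platform knows the market and which offer produced each report, but does not see $W$. Let $f_a$ be the density of $Z$. By Khinchin's theorem, $f_a$ can be any symmetric unimodal density. Let $J\le\infty$ be the largest number of values that $W$ takes under one offer.

A *policy* with budget $B$ makes offers sequentially, may randomize, never spends more than $B$, and outputs $\hat\theta$. It *succeeds* if $P_\theta(|\hat\theta-\theta|\le\varepsilon)\ge3/4$ for every $\theta\in\mathbb R$. We use this criterion because worst-case mean-squared error is infinite when all offers may be refused. Taking a median of repetitions shows that any fixed confidence in $(1/2,1)$ changes budgets only by a constant factor. We rescale so that $\varepsilon=2$.

Let $B^*$ be the infimum of successful budgets. Define three variants:

- $B_k$, when the policy is confined to the best subset of at most $k$ offers;
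- $B_{\rm st}$, for *static* policies, which choose all offers before seeing any response;
- $B_{\rm sep}$, when $W$ is revealed with each report.

Put $L=\max\{100,\min\{J,B^*\}\}$. Logarithms are natural unless marked. The constant $C$ and the constants implied by $\lesssim$ and $\asymp$ are universal.

For an integer resolution $s\ge1$, offer $a$ has the nonincreasing histogram
$$p_j=q_a\int_{j/s}^{(j+1)/s}f_a(y)\,dy,\qquad j\ge0.$$
For integers $r\ge1$, define
$$\psi_\lambda(p,p')=(1-\lambda)p+\lambda p'-p^{1-\lambda}p'^{\lambda},\qquad \lambda(r)=\frac1{\log_2(4r)},$$
$$D_a(s,r)=\sum_{j\ge0}\psi_{\lambda(r)}(p_j,p_{j+r}).$$
Informally, $D_a(s,r)$ measures how much offer $a$ helps to select one cell among $r$. Write $\mathrm{cost}(x)=\sum_ac_ax_a$ and
$$V=\inf_{s\ge1}\ \inf_{x\ge0}\Big\{\mathrm{cost}(x):\ \sum_ax_aD_a(s,r)\ge1\ \text{ for all } r\ge s\Big\}.\tag{1}$$

**Theorem 1** *Every market satisfies*
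$$V\lesssim B^*\le B_{\rm st}\lesssim V\log\log\log L,$$
*and the upper bound is attained with $O(\log\log L)$ distinct offers. If the market has $k$ offers, then also $B_{\rm st}\lesssim k\log(2k)\,V$.*

The proof occupies the rest of this section.

### 2.1. Properties of the Program

Let $p\ge p'\ge0$ and $0<\lambda\le1/2$. The function $\psi_\lambda$ increases in $p$ and decreases in $p'$. It is convex and homogeneous, so merging bins can only decrease a sum of its values. Concavity in $\lambda$ makes $\psi_\lambda/\lambda$ nonincreasing. Moreover,
$$\lambda(\sqrt p-\sqrt{p'})^2\le\psi_\lambda(p,p')\le(\sqrt p-\sqrt{p'})^2,\tag{2}$$
$$\psi_\lambda(p,p')\le\min\{p,\ \lambda p\log(p/p'),\ \lambda(p-p')^2/p'\}.\tag{3}$$
The upper bound in (2) follows by applying the arithmetic–geometric mean inequality to $\psi_\lambda+\psi_{1-\lambda}$, and it implies $\psi_\lambda\le p$. The other bounds compare $\psi_\lambda/\lambda$ with its values at $1/2$ and $0+$.

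Put $H(r)=\sum_j(\sqrt{p_j}-\sqrt{p_{j+r}})^2$ and $\gamma_a=q_a\int_0^1f_a$. For $r\le r'$,
$$D_a(s,r')\ge\frac{\lambda(r')}{\lambda(r)}D_a(s,r),\qquad D_a(s,r)\ge\frac{\lambda(r)}{r'^2}D_a(s,r').\tag{4}$$
The first inequality uses the monotonicity properties above. The second uses (2) and the triangle inequality $H(r')\le\lceil r'/r\rceil^2H(r)$. Merging bins and telescoping give, respectively,
$$D_a(s,r)\ge\tfrac12D_a(1,\lfloor r/s\rfloor)\quad(r\ge s^2),\qquad D_a(s,s)\le\gamma_a.\tag{5}$$

**Lemma 1** *(i) For all $r$, $D_a(1,r)\ge\gamma_a/(25J)$.*

*(ii) Suppose $\sum_ax_a\gamma_a\ge1$, and let $\ell\ge\min\{J,\mathrm{cost}(x)\}$ be an integer. Then $\sum_ax_aD_a(s,r)\ge1/100$ for all $r\ge4\ell^4s^2$.*

To prove this, take $s=1$, so that $p_0=\gamma_a$, and write $\lambda=\lambda(r)$. If $p_r\le p_0/(2\sqrt r)$, the term $j=0$ gives
$$D_a(1,r)\ge p_0\big[1-2^{-1/2}-\lambda(1-2^{-1/(2\lambda)})\big]\ge p_0/25.\tag{6}$$
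Otherwise, consider $\delta_j=\sqrt{p_j}-\sqrt{p_{j+1}}$. At most $2J$ of these are nonzero, so Cauchy–Schwarz gives
$$D_a(1,r)\ge\lambda H(r)\ge\lambda r\sum_{j\ge r}\delta_j^2\ge\frac{\lambda rp_r}{2J}\ge\frac{\lambda\sqrt r\,p_0}{4J}.$$
Since $\lambda r^{1/4}\ge1/4$, this proves (i). It also shows that $D_a(1,r)\ge\gamma_a/25$ when $r\ge J^4$.

If $\ell\ge\mathrm{cost}(x)$, the offers with $\gamma_a\ge1/(2\ell)$ contribute at least $1/2$ to $\sum x_a\gamma_a$. Because $p_r\le1/(2r)$, (6) applies to them when $r\ge4\ell^2$. In either case, $\sum x_aD_a(1,r)\ge1/50$ for $r\ge4\ell^4$. Now (5) gives (ii). ∎

### 2.2. Static Allocations

Define *levels* $r_0=s$ and $r_{m+1}=2r_m^2$, so that $2r_m=(2s)^{2^m}$.

**Lemma 2** *Suppose $x$ satisfies the constraints in (1) at the first $K\ge2$ levels. Suppose also that there are $k$ offers such that, at each later level, one of them has $x_aD_a(s,r_m)\ge1$. Then a static policy using only the support of $x$ succeeds with budget $C\log(K+k)\,\mathrm{cost}(x)$.*

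For the proof, make each offer $a$ an independent Poisson$(Mx_a)$ number of times, where $M$ is a large multiple of $\log(K+k)$. Abandon the attempt if this would cost more than $10M\,\mathrm{cost}(x)$, which has probability at most $0.1$.

Divide $\mathbb R$ into cells of length $1/s$. For a candidate cell, let $N_{a,j}$ count the reports from offer $a$ in the cell $j$ places to its left. These are independent Poisson variables. By unimodality, their means are at least $Mx_ap_{a,j}$ if the candidate contains $\theta$. They are at most $Mx_ap_{a,j+r}$ if the cell of $\theta$ is more than $r$ places to the right.

A *test of range $r$* is a nonnegative statistic $\Phi$ with $E\Phi\le1$ in the latter situation. One such test is
$$\Phi_r=\prod_{a,j}(p_{a,j}/p_{a,j+r})^{N_{a,j}}e^{-Mx_a(p_{a,j}-p_{a,j+r})},$$
where factors with $p_{a,j}=p_{a,j+r}$ are omitted. At the true cell, for $0<\lambda\le1/2$,
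$$E\Phi_r^{-\lambda}\le\exp\Big(-M\sum_{a,j}x_a\psi_\lambda(p_{a,j},p_{a,j+r})\Big).\tag{7}$$

At level $m$ we choose a test of range at most $r_{m+1}$, and of range $r_0$ when $m=0$. A cell *passes* if, at every level, this test and its mirror image both reach $(4r_m)^6$. We output the midpoint of any passing cell.

Level $0$ handles cells at distances in $(r_0,r_2]$ from the true cell. Level $m\ge1$ handles distances in $(r_{m+1},r_{m+2}]$. Thus a cell more than $s$ places away passes with probability at most
$$\sum_m2r_{m+2}(4r_m)^{-6}<0.01.$$
Every other midpoint is within $3/2$ of $\theta$. It remains to choose tests that the true cell passes.

At the first $K$ levels use $\Phi_{r_m}$. By (7), each fails with probability at most $64e^{-M}$.

At a later level, write $r=r_m\ge8$, $r'=2r^2$, and $\lambda=\lambda(r)$. Keep only the offer that serves this level, and absorb $x_a$ into $p_j$. If $H(r')\ge1/(300\lambda)$, use $\Phi_{r'}$. By (7) with exponent $1/2$, it fails with probability at most $(4r)^{3-M/600}$.

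Suppose instead that $H(r')<1/(300\lambda)$. Splitting a shift of $r^2$ into $r$ shifts of $r$ gives
$$\sum_{j\ge r^2}\psi_\lambda(p_j,p_{j+r})\le H(r^2)/r<1/4.$$
Hence $\sum_{j<r^2}\psi_\lambda(p_j,\beta)\ge3/4$, where $\beta=p_{r'}$. By (3), terms with $p_j\le e^4\beta$ contribute at most $71\lambda H(r')<1/4$. The remaining indices form an initial segment $I$. On $I$, the weights
$$\phi_j=\min\{\log(p_j/\beta),1/\lambda\}\in[4,1/\lambda]$$
are nonincreasing, and (3) gives $\sum_Ip_j\phi_j\ge1/(2\lambda)$. Use the test
$$\log\Phi=\sum_{j\in I}(\phi_jN_j-Mp_j).$$
It has range $r'$ because $\beta e^{\phi_j}\le p_j$.

At the true cell, $\exp\sum_{j\le i}(Mp_j/2-N_j)$ is a supermartingale in $i$. With probability at least $1-e^{-M/16}$, therefore,
$$\sum_{j\le i}(N_j-Mp_j/2)\ge-M/16\quad\text{for all }i.$$
This is one event per offer, shared by all levels. On it, summation by parts yields
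$$\log\Phi\ge\frac M4\sum_Ip_j\phi_j-\frac M{16\lambda}\ge\frac M{16\lambda}\ge6\log(4r).$$
The true cell therefore fails with probability at most
$$2\Big(64Ke^{-M}+ke^{-M/16}+\sum_m(4r_m)^{3-M/600}\Big)<0.1.\qquad∎$$

### 2.3. Sequential Policies

We now prove $V\lesssim B^*$. Let a *call* of offer $a$ cost $c_a$ and return a Poisson process of intensity $q_af_a(\cdot-\theta)$. After adding an independent Poisson$(1-q_a)$ number of refusals, a call is a Poisson$(1)$ batch of ordinary responses. One ordinary response can thus be simulated with fewer than two calls on average.

By repetition and Markov's inequality, a successful policy of budget $B$ yields a calling policy with hard budget $b\lesssim B$ and success probability $0.99$. We show that $V\lesssim b$.

In this subsection we absorb $q_a$ into $f_a$, usually suppress $a$, and write $f_\theta=f(\cdot-\theta)$. For families $v,h$ of intensities, define
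$$\Lambda(v)=\prod_{\rm calls}e^{-\int v}\prod_{\text{reports }X}v(X),\qquad
\rho(v,h)=\prod_{\rm calls}e^{\int(h-v)}\prod_{\text{reports }X}\frac{v(X)}{h(X)},$$
with $0/0=0$. Thus $\Lambda(f_\theta)$ is the likelihood of $\theta$.

**Lemma 3** *Let $\theta$ be the true parameter. The following statements hold, also when attention is restricted to calls of a fixed subset of offers.*

*(i) If $h\le f_\theta$, and $v\le h$ wherever $h<f_\theta$, then $\Lambda(v)=\rho(v,h)\Lambda(h)$ almost surely and $E\rho(v,h)\le1$.*

*(ii) Suppose $v\le h\le f_\theta$, with $v$ and $h$ constant on some interval. Let $\bar f$ be $f_\theta$ averaged over that interval and unchanged elsewhere. Let $A$ be the sum over calls of $\Delta_a=\int\psi_{\lambda(r)}(\bar f,v)$. If $A\le1/8$ always and $r$ exceeds a universal constant, then*
$$P\big(\rho(v,h)<r^{-1/32}\big)\le C\,EA.$$

For (i), $h(X)=0$ at a report forces $v(X)=0$, which gives the identity. By the Poisson product formula, the logarithm of the conditional mean of one factor is at most $\int(f_\theta-h)(v/h-1)\le0$.

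For (ii), put $\lambda=\lambda(r)$ and $\mu=\lambda/(1-\lambda)$, and take $r$ large enough that $\mu\le1/200$. The weighted arithmetic–geometric mean inequality gives
$$(1-\lambda)\bar f(v/h)^\mu+\lambda h\ge\bar f^{1-\lambda}v^\lambda.$$
Consequently,
$$\bar f\,[1-(v/h)^\mu]-\mu(h-v)\le2\psi_\lambda(\bar f,v).$$
Each factor of $\rho^\mu$ therefore has conditional mean at least $e^{-2\Delta_a}$, and $E[\rho^\mu e^{2A}]\ge1$.

Let $\Psi=1-\mu+\mu\rho-\rho^\mu\ge0$. We have $\rho^\mu\le4+\Psi$, since $\mu z^{1/\mu}\ge2z$ for $z\ge4$. Using (i),
$$E\Psi\le1-E\rho^\mu\le4E[\rho^\mu A]\le16EA+\tfrac12E\Psi.$$
When $\rho<r^{-1/32}$, we have $\Psi\ge1-\mu-2^{-1/64}\ge1/200$. Markov's inequality completes the proof. ∎

The main difficulty is that experts may be far more precise than the target accuracy. They can then make two given hypotheses easy to distinguish while remaining impossible to find. The next lemma controls this effect at all fine resolutions together.

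Fix small universal constants $\eta,\kappa>0$ and a large universal integer $m_0$. Put $s_m=2^{2^m}$. Call $m\ge m_0$ *useful* if some offer has $(b/c_a)D_a(s_m,s_m)\ge\eta$. With $y$ denoting distance from $\theta$, define the capped intensities
$$h=f(y\vee1),\qquad h_m=f(y\vee s_m^{-1}).$$

**Lemma 4** *Suppose $m_1\ge m_0$ and no $m\ge m_1$ is useful. For every $\theta$ and every calling policy of budget $b$, with probability at least $0.9$,*
$$\rho(h,h_m)\ge s_m^{-1/8}\quad\text{for all }m\ge m_1.$$

To prove this, apply Lemma 3(ii) to the pair $(h,h_m)$, with $r=s=s_m$ and the interval $y\le1/s$. We have $f(1)/s\ge p_{j+s}$ for every $j$, and $f(y)/s\le p_j$ on bin $j+1$. Hence
$$\Delta_a=2\psi_{\lambda(s)}(p_0,f(1)/s)+2\int_{1/s}^1\psi_{\lambda(s)}(f(y),f(1))\,dy\le4D_a(s,s)\le\frac{4\eta c_a}{b}.\tag{8}$$
A direct union bound over $m$ would diverge. We therefore let $m_a$ be the first $m\ge m_1$ with $f_a(1/s_m)\ge2f_a(1)$, or $\infty$ if there is none, and distinguish three ranges.

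*Before $m_a$.* Here $h\le h_m\le\min\{\bar f,2h\}$. The logarithm of the conditional mean of one factor of $1/\rho(h,h_m)$ is
$$\int_{y<1}\frac{(\bar f-h)(h_m-h)}h\le6\int(\sqrt{\bar f}-\sqrt h)^2\le\frac{6\Delta_a}{\lambda(s_m)}.$$
Let $G_m$ be the part of $\rho(h,h_m)$ due to offers with $m_a>m$. For small $\eta$, (8) gives $EG_m^{-1}\le s_m^{1/64}$. So $G_m\ge s_m^{-1/32}$ for all $m\ge m_1$, except with probability $\sum_{m\ge m_0}s_m^{-1/64}$.

*At $m_a$ and $m_a+1$.* Let $U_m$ and $U'_m$ be the parts of $\rho(h,h_m)$ due to offers with $m_a=m$ and $m_a+1=m$, respectively. By Lemma 3(ii) and (8), each falls below $s_m^{-1/32}$ with probability at most $C\eta$ times the expected fraction of $b$ spent on its offers. Every offer occurs at most twice, so the total probability is $O(\eta)$.

*After $m_a+1$.* Put $s=s_{m_a}$ and $z=b/c_a$. The term $j=0$ and (2) give
$$\eta>zD_a(s,s)\ge z\lambda(s)f(1)/(6s).$$
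The histogram $p'$ at resolution $s'=s^2$ thus satisfies
$$zp'_{s'}\le6\eta\log_2(4s)/s\le\eta(4s')^{-1/4}.$$
If $zp'_0\ge\eta$, it follows that
$$\eta>zD_a(s',s')\ge zp'_0(1-\lambda(s')-2^{-1/4})\ge zp'_0/10.$$
In either case $zp'_0\le10\eta$. Except with probability $20\eta$, then, no offer $a$ produces a report within $1/s_{m_a+1}$ of $\theta$. On that event, for $m\ge m_a+1$, the value of $h_m$ at each report of offer $a$ stays fixed while $\int h_m$ is nondecreasing. Offer $a$'s part of $\rho(h,h_m)$ is therefore nondecreasing in $m$.

For suitable $\eta$ and $m_0$, all these events hold with probability at least $0.9$. On them,
$$\rho(h,h_m)\ge G_mU_m\prod_{l=m_1+1}^mU'_l\ge s_m^{-1/8},$$
because $\prod_{l\le m}s_l\le s_m^2$. ∎

**Lemma 5** *Under the hypothesis of Lemma 4, there is an $x\ge0$ with $\mathrm{cost}(x)\le b$ such that $\sum_ax_aD_a(1,r)\ge\kappa^2$ for all $r\ge s_{m_1}$.*

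For the proof, fix $r$, put $T=r-2$, and draw $\theta$ uniformly from any interval of length $T$. Translate this interval to $[-T/2,T/2]$. We claim that the sum of $D_a(1,r)$ over the calls of our policy has expectation at least $\kappa^2$.

Suppose not. Stop the policy before this sum would exceed $\kappa$. Its average success probability remains at least $0.98$. Let $\Pi$ be the posterior mass of $[\theta-4,\theta+4]$. The truth and an independent posterior draw are both within $2$ of $\hat\theta$ with probability at least $0.98^2$. Therefore $E\Pi\ge0.96$.

Define $g(x)=f(|x|+T/2)$ and $v=f((y\vee1)+T)$. Then $v\le g\le f_\theta$, and $g$ does not depend on $\theta$. Each of the following holds with probability at least $0.99$:
$$\frac1T\int_{-T/2}^{T/2}\Lambda(f_{\theta'})\,d\theta'\ge\frac{\Lambda(g)}{100},\qquad
\Lambda(g)\ge\frac{\Lambda(v)}{100},\qquad
\Lambda(v)\ge r^{-1/32}\Lambda(h).\tag{9}$$
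The first is Markov's inequality for the likelihood ratio of $g$ to the mixture. The second follows from Lemma 3(i). The third follows from Lemma 3(ii) on the interval $y\le1$, for small $\kappa$. Indeed, at resolution $1$ we have $f(1+T)\ge p_r$, and on bin $j+1$ we have $p_j\ge f(y)\ge f(y+T)\ge p_{j+r}$. This gives $\Delta_a\le4D_a(1,r)$ and $A\le4\kappa$.

Next we bound the likelihood near $\theta$. Partition the punctured neighborhood into shells
$$I_{m_1}=\{\theta':2/s_{m_1}\le|\theta'-\theta|\le4\},\qquad
I_m=\{\theta':2/s_m\le|\theta'-\theta|<2/s_{m-1}\}\quad(m>m_1).$$
If $\theta'\in I_m$, unimodality gives $f_{\theta'}\le h_m$ wherever $h_m<f_\theta$. Thus $E\rho(f_{\theta'},h_m)\le1$ by Lemma 3(i). On the event of Lemma 4,
$$\int_{\theta-4}^{\theta+4}\Lambda(f_{\theta'})\,d\theta'\le\Lambda(h)\sum_{m\ge m_1}s_m^{1/8}\int_{I_m}\rho(f_{\theta'},h_m)\,d\theta'.$$
The sum has expectation at most $8s_{m_1}^{1/8}+4\sum_{m>m_1}s_m^{-3/8}\le9r^{1/8}$. It is therefore at most $900r^{1/8}$ with probability $0.99$.

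Combining this with (9), with probability at least $0.86$ we have
$$\Pi\le9\cdot10^6\,r^{5/32}/(r-2)\le1/2,$$
provided $m_0$ is large. This contradicts $E\Pi\ge0.96$ and proves the claim.

Finally, average the original policy's expected call counts over $\theta\in[0,T']$. Let $x$ be a subsequential limit as $T'\to\infty$. For each $r$, intervals of length $r-2$ tile all but a vanishing fraction of $[0,T']$. The claim therefore gives every required constraint for this one $x$. ∎

We can now construct a feasible point of (1) with cost $O(b)$.

- If no $m$ is useful, take $s=1$. Lemma 5 handles $r\ge s_{m_0}$, and the second inequality in (4) handles smaller $r$.
- If there is a last useful $m$, take $s=s_m$. By (4), $3b/(\eta c_a)$ copies of the useful offer handle $s\le r\le s^3$. Lemma 5 with $m_1=m+1$, together with (5), handles $r\ge s^3$.
- If infinitely many $m$ are useful, choose one with $s=s_m\ge4\lceil b/\eta\rceil^4$. Its useful offer handles $r\le s^3$ as before, and handles $r\ge s^3$ by (5) and Lemma 1(ii).

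In each case a universal rescaling makes the allocation feasible. Hence $V\lesssim B^*$.

### 2.4. Completing the Proof

Take a feasible pair $(s,x)$ of cost at most $2V$. If there are $k$ offers, then $kx$ meets each constraint with a single offer. Lemma 2 with $K=2$ gives $B_{\rm st}\lesssim k\log(2k)V$.

In general, (5) shows that some offer has $c_a/\gamma_a\le2V$. By Lemma 1(ii), $100/\gamma_a$ copies of it meet all constraints with $r\ge4\ell^4s^2$, where $\ell\lesssim L$. Only $K=O(\log\log L)$ levels lie below this threshold. The linear program with just those constraints has a basic optimal solution with at most $K$ nonzero entries and cost at most $2V$. Adding the two allocations and applying Lemma 2 proves Theorem 1. ∎

## 3. JOINT POPULATIONS AND SEPARATED PLATFORMS

We next compare hidden and visible quality.

**Theorem 2** *Every market satisfies $B_{\rm sep}\asymp\min_ac_a/\gamma_a$, and one offer attains this order. With hidden quality,*
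$$B_{\rm sep}\le B^*\le B_1\lesssim\min\{J,B_{\rm sep}\}\,B_{\rm sep}.$$
*For every finite $J$, there is a market with $B_{\rm sep}\asymp J$ and $B^*\asymp J^2$.*

To prove this, note that $2\gamma_a=q_aE\min\{1,1/W\}$. With $W$ visible, the responses under $\theta$ and $\theta+6$ have total variation distance at most $6\gamma_a$. Coupling them offer by offer shows that success requires $6B\max_a\gamma_a/c_a\ge1/2$.

Conversely, a report $X$ always satisfies $X+W\ge\theta$. An offer yields $X+W\le\theta+2$ with probability $2\gamma_a$. So the minimum of $X+W$ over $\lceil1/\gamma_a\rceil$ offers succeeds.

With $W$ hidden, Lemma 1(i) and Theorem 1 for one offer give $B_1\lesssim Jc_a/\gamma_a$. By Chebyshev's inequality, the median of the reports from $C/\gamma_a^2$ offers also succeeds. Hence $B_1\lesssim(c_a/\gamma_a)^2$.

For sharpness, take one offer with $c=q=1$ and $f(y)\propto\lceil J-|y|\rceil^2$ on $|y|<J$. It has $J$ quality levels and $\gamma\asymp1/J$. A shift by $6$ changes $\sqrt f$ by $O(J^{-3/2})$ on a set of length $O(J)$. The squared Hellinger distance is therefore $O(J^{-2})$, and the two-point bound gives $B^*\gtrsim J^2$. ∎

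Every worker in this example has $W\le J$. Yet a crowd in which everyone has $W=J$ needs a budget of only $O(J)$. Harm from better workers, observed in [2] for linear estimators, thus also occurs with optimal estimators, and it can square the budget. It cannot do worse in order of magnitude, since shrinking half-widths does not decrease any $\gamma_a$.

## 4. OPTIMIZING THE NUMBER AND TIMING OF OFFERS

Theorem 2 shows that one price is optimal up to a constant when $J$ is bounded. We now determine how the loss grows with $L$.

**Theorem 3** *For each $k\ge1$ there is a constant $C_k$ with the following properties. Every market has a successful static policy using at most $k$ distinct offers, with budget at most*
$$C_k\Big(\frac{\log L}{\log\log L}\Big)^{1/k}B^*.$$
*For every sufficiently large $L_0$, there is a market with $k+1$ offers and $J,B^*\le L_0$ in which*
$$B_k\ge C_k^{-1}\Big(\frac{\log L_0}{\log\log L_0}\Big)^{1/k}B^*.$$

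**Theorem 4** *Every market satisfies $B_{\rm st}\lesssim B^*\log\log\log L$. For every sufficiently large $L_0$, there is a market with $J,B^*\le L_0$ and $B_{\rm st}\gtrsim B^*\log\log\log L_0$.*

In both lower bounds, higher prices will attract stochastically more accurate workers.

### 4.1. Selecting the Offers

The upper bound in Theorem 4 follows from Theorem 1. For Theorem 3, take a feasible pair $(s,x)$ of cost at most $2V$ and an integer $R\ge2$. Proceed as follows.

1. Set $u_1=\max\{s,\lceil R^{1/4}\rceil\}$ and $u_{i+1}=u_i^R$.
2. Find a basic optimal solution of the linear program that keeps only the constraints at $u_1,\dots,u_k$.
3. Multiply this solution by $CR$.

Step 2 uses at most $k$ offers and costs at most $2V$. By the first inequality in (4), the result of step 3 meets every constraint in $[u_1,u_{k+1}]$. If $s<u_1$, the second inequality handles $[s,u_1]$, since then $\lambda(u_1)/u_1^2\gtrsim1/R$.

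By (5) and Lemma 1(ii), a further factor of $100$ meets all constraints beyond $4\ell^4s^2$, where $\ell\lesssim RL$. No constraints are left between the two ranges once
$$u_{k+1}\ge s^2R^{(R^k-2)/4}\ge4\ell^4s^2.$$
This holds for some $R=O_k((\log L/\log\log L)^{1/k})$. Applying Theorem 1 to the selected offers proves the upper bound.

### 4.2. A Market That Needs Every Price

For integers $k\ge1$ and large $R$, put
$$t_0=1,\qquad t_a=R^{R^{a-1}}\ \ (1\le a\le k+1),\qquad n=t_{k+1}^2,\qquad S_a=nt_{a+1}^4.$$
Offers $a=0,\dots,k$ are always accepted, and their prices lie in $[1,2]$ and decrease with $a$. With probability $1/n$ the worker is an *expert*, with noise uniform on $[-t_a,t_a]$. Otherwise the worker is an *amateur*, with Laplace noise of scale $S_a$, which is a scale mixture of uniforms. Both scales increase with $a$, so higher prices attract better workers.

The following sequential policy succeeds. Make offer $k$ until two reports lie within $2t_k$ of each other, and take either as the estimate. Then, for $a=k-1,\dots,0$, make offer $a$ until a report lies within $4t_{a+1}$ of the current estimate, and adopt that report. Abandon the attempt after $10(k+2)n$ offers.

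Two amateurs end the first stage with probability $O(k^2t_k/n)$. Otherwise its error is at most $3t_k$. At stage $a<k$, if the current error is at most $3t_{a+1}$, every expert report qualifies. An amateur report qualifies with probability at most $4/(nt_{a+1}^3)$. So the adopted report is an expert's, and has error at most $t_a$, except with probability $4/t_{a+1}^3$.

Outside these exceptions, the policy ends by the time $k+2$ experts have appeared. By Markov's inequality, this happens in time with probability at least $0.9$. The policy therefore has
$$\text{budget }20(k+2)n\quad\text{and success probability at least }0.9-o(1).\tag{10}$$
This holds both for fixed $k$ as $R\to\infty$ and for $R=k^3$ as $k\to\infty$.

To make $J$ finite, round the Laplace density down to multiples of $n^{-3}$ times its maximum, and renormalize. This preserves the ordering of the offers and gives $J\le2n^3$. It changes each response by $O(n^{-3}\log n)$ in total variation. All budgets considered below are less than $n^2$, so success probabilities change by $o(1)$. Such changes are absorbed by a constant number of repetitions, and we may compute with Laplace noise.

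Now delete any offer $e$. Fix any resolution $s$, put $t=t_{e+1}/R$, and consider the constraint $r=st$, with $\lambda=\lambda(r)$. By convexity,
$$D_a(s,r)\le\int_0^\infty\psi_\lambda(f_a(y),f_a(y+t))\,dy.$$
Outside $(t_a-t,t_a]$, we have $f_a(y+t)\ge e^{-t/S_a}f_a(y)$. Inside it, $f_a(y)\le1/(nt_a)$ and $f_a(y+t)\ge1/(4S_a)$. From (2) and (3),
$$nD_a(s,r)\le\frac{t^2}{n}+\min\{1,t/t_a\}\,\min\{1,6\lambda\log t_{a+1}\}.$$

The first term is at most $R^{-2}$. If $a>e$, then $t/t_a\le1/R$. If $a<e$, then $\log t_{a+1}\le R^{-1}\log t_{e+1}$ and $\lambda\le2/\log t_{e+1}$. Every remaining offer therefore has $D_a(s,r)\le13/(nR)$.

Since $s$ and $e$ were arbitrary, Theorem 1 gives $B_k\gtrsim nR$. With (10), we obtain $B_k/B^*\gtrsim R/k$. Choose the largest $R$ with $2n^3\le L_0$. Because $\log n=2R^k\log R$, this proves Theorem 3. ∎

### 4.3. The Value of Feedback

Use the same market with $R=k^3$ and $k\to\infty$. We show that no static policy succeeds with at most $N=\frac18kn\log k$ offers. Draw $\theta$ uniformly from $[0,t_{k+1}]$ and condition on the allocation.

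Let $\pi_e$ be the probability that offer $e$ attracts no expert. At least half of the $k+1$ offers are made at most $\frac14n\log k$ times, and these have $\pi_e\ge k^{-1/2}$. We can therefore choose a set $\mathcal E$ of offers with $3\le\sum_{\mathcal E}\pi_e\le4$. By independence,
$$P(\text{success})\le\exp(-3)+\sum_{e\in\mathcal E}\pi_eP(\text{success}\mid\text{no expert at }e).\tag{11}$$

Condition on there being no expert at $e$, which leaves the other offers unchanged. Partition the prior into intervals of length $t=t_{e+1}/k^2\ge k$. Reveal the interval containing $\theta$, and let $\theta_0$ be its left endpoint.

For offers $a\ge e$, replace $\theta$ by $\theta_0$. Coupling the experts and applying Pinsker's inequality to the amateurs bounds the change in total variation by
$$\frac Nn\cdot\frac{t}{t_{e+1}}+O\Big(\frac{\sqrt N\,t}{n}\Big)=o(1).$$

For $a<e$, let $g_\theta$ be the amateur density centered at $\theta$. The ratio $f_{a,\theta}/g_\theta$ is at most $1$ off the expert interval. On that interval, whose probability is at most $2/n$, it is at most $4t_{a+1}^4$. Hence
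$$\mathrm{KL}(f_{a,\theta}\,\|\,g_{\theta_0})\le\frac2n\log(4t_{a+1}^4)+\frac{t}{nS_a}+\frac{t^2}{2S_a^2}\lesssim\frac{\log t_e}{n}.$$

After the replacement, the mutual information between $\theta$ and all reports, given the interval, is $\mathcal I=O(k\log k\,\log t_e)=o(\log t)$. It is zero when $e=0$. Fano's inequality bounds the success probability by $(\mathcal I+\log2)/\log(t/4)=o(1)$, uniformly in $e$.

Thus (11) is at most $\exp(-3)+o(1)$, and $B_{\rm st}\ge N$. With (10), we obtain $B_{\rm st}/B^*\gtrsim\log k$. The largest $k$ with $2n^3\le L_0$ satisfies $\log k\asymp\log\log\log L_0$, which proves Theorem 4. ∎

## 5. CONCLUSION

When worker quality is visible, or takes boundedly many values, one posted price is optimal up to a constant factor. When many quality levels are hidden, different prices can locate the parameter at different scales. In the worst case, $k$ prices then lose a factor of order $(\log L/\log\log L)^{1/k}$ for fixed $k$, and static allocation loses a factor of order $\log\log\log L$.

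These results assume a scalar parameter, a known market, and fixed confidence. We have not optimized constants or running time. For markets with many offers, program (1) determines each of $B^*$ and $B_{\rm st}$ only within the triple logarithm. Theorem 4 shows that no single quantity can approximate both more closely. Separate constant-factor formulas for the two budgets remain open, as does the case of a platform that must learn the market while spending its budget.

## 6. REFERENCES

[1] S. Newcomb, "A generalized theory of the combination of observations so as to obtain the best result," *Amer. J. Math.*, vol. 8, 1886.

[2] J. Song, V. W. I. Phua, and L. R. Varshney, "Distributed estimation via paid crowd work," in *Proc. IEEE ICASSP*, 2016.

[3] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Minimax-optimal location estimation," in *Proc. NeurIPS*, 2023.

[4] S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," arXiv:2502.05730, 2025.

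[5] Q. Wang and C. Gao, "Instance-optimal adaptive location estimation via multiscale mid-summaries," arXiv:2609.20749, 2026.

[6] Y. Han, A. Shetty, and J. Shkrob, "An empirical Bayes perspective on heteroskedastic mean estimation," arXiv:2603.13499, 2026.

[7] A. Pensia, V. Jog, and P.-L. Loh, "The sample complexity of simple binary hypothesis testing," arXiv:2403.16981, 2024.

[8] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[9] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Ann. Probab.*, vol. 23, 1995.

[10] M. Goemans and J. Vondrák, "Stochastic covering and adaptivity," in *Proc. LATIN*, 2006.

[11] Y. Gao and A. Parameswaran, "Finish them!: Pricing algorithms for human computation," *Proc. VLDB Endowment*, vol. 7, no. 14, 2014.

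[12] D. R. Karger, S. Oh, and D. Shah, "Budget-optimal task allocation for reliable crowdsourcing systems," *Oper. Res.*, vol. 62, no. 1, 2014.

[13] M. O. Harding, V. Singh, and K. Kandasamy, "Learning from biased and costly data sources: Minimax-optimal data collection under a budget," arXiv:2602.17894, 2026.

[14] W.-N. Chen and I-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.
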